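# Third-order norms can polarize a homogeneous population under noisy and private assessment

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytical theories of indirect reciprocity with private assessment describe an individual by its goodness, the proportion of observers who regard it as good. This description overlooks any division of the observers into groups with systematically different views. We prove that such polarization can arise in a well-mixed population where everyone follows the same strategy, sees every interaction and errs at the same fixed rate. For two explicit third-order strategies below an explicit rate of assessment error, the expected time average of polarization is bounded away from zero in large populations. This holds from every initial state after a time logarithmic in the population size, and it extends to an open set of stochastic strategies. For one of the two strategies, the threshold is sharp when opinions start at random. For the same strategy, with frequent action errors and rare assessment errors, the established mean-field equation gives the wrong equilibrium distribution of goodness and self-image. In contrast, polarization vanishes in large populations, whatever the action rule, under every second-order norm, under the norms L1 and L2, and under 34 of the 36 deterministic monotone norms. The remaining two are the norms of our examples.

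## Introduction

In indirect reciprocity, people help others according to reputations, and a social norm determines how reputations follow from behavior [1,2]. When observers judge privately and make errors, the state of a society is an image matrix that lists everybody's opinion of everybody [3]. A basic question is what large-scale structure this matrix has.

Fujimoto and Ohtsuki [4] reduced each column of the matrix to one number, the goodness of the individual being judged. They calculated its distribution for four second-order norms, which use the donor's action and the recipient's reputation, and later analyzed evolutionary stability in this way [5]. They then extended the method to third-order norms, which also use the donor's previous reputation [6]. Murase and Hilbe showed how moments of goodness determine the incentive to cooperate [7].

The third-order extension needs a new assumption: the proportion of observers who approve of both donor and recipient is taken to be the product of their goodnesses. This fails if the observers form camps. The goodness distribution alone cannot distinguish camps from independent disagreement [9].

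Camps are known to form when errors are absent or isolated. Stern Judging then creates two hostile groups [8,9], and Judging creates many [10]. In those analyses the error rate is zero, or tends to zero at fixed population size. With recurrent errors, the groups under Stern Judging give way to random opinions [11]. To our knowledge, it has not been settled whether a shared binary norm can polarize a large well-mixed population at a fixed error rate.

Here we prove that third-order norms can do so and that second-order norms cannot. The proof follows the spread of a small disagreement, an idea familiar from random Boolean networks [12] and recursive tree processes [13]. Instability alone would not determine the long-run behavior, since a population might keep returning to an unstable state and spend nearly all its time there. We therefore also bound the amplification that any monotone norm can produce. This bound uses a statistically undetectable perturbation, in the spirit of Chatterjee's method for fluctuations [14].

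## Model

We use the model of [4,6] in continuous time, which leaves its stationary distribution unchanged. There are $N$ individuals. We write $\sigma_{ji}=+1$ if $j$ regards $i$ as good (G), and $\sigma_{ji}=-1$ if bad (B). The self-image of $i$ is $s_i=\sigma_{ii}$.

Each ordered pair $(D,R)$ of a donor and a recipient, including $D=R$, meets at rate $1/N$. The donor cooperates ($A=+1$) with probability $h(\sigma_{DR},s_D)$ and otherwise defects ($A=-1$). Every observer $j$, including the donor, then draws an independent uniform number $\omega\in[0,1]$. The new value of $\sigma_{jD}$ is $+1$ exactly when
$$\omega<n(A,X_j,Y_j),\qquad X_j=\sigma_{jR},\quad Y_j=\sigma_{jD}.$$

The norm $n$ and the action rule $h$ form a *strategy*, specified by twelve probabilities. We assume $0<n<1$, so there is a unique stationary distribution $\pi$. A norm is *second-order* if it ignores $Y$, and *monotone* if it is nondecreasing in $X$ and $Y$. A *deterministic* norm takes the values $e_2$ and $1-e_2$, where $0<e_2<1/2$ is the rate of assessment error. Intended actions are reversed with probability $0\le e_1<1/2$. We put
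$$\rho=1-2e_2,\qquad \kappa=1-2e_1,\qquad \nu=1-\rho,\qquad a=\rho\kappa/2.$$

We focus on two strategies (Table 1).

- **MS** combines the majority norm, which takes the majority of $A,X,Y$, with the rule of helping when one's self-image is bad. Rules of this kind were studied in [15,16].
- **RD** combines the reversed majority norm, which takes the majority of $-A,X,Y$, with the discriminator rule of helping recipients one regards as good. This is the model of [4] with only the norm changed.

| Norm | After cooperation | After defection |
|---|---|---|
| Majority | G G G B | G B B B |
| Reversed majority | G B B B | G G G B |
| L1 | G G G G | B B G B |
| L2 | G G B G | B B G B |

**Table 1.** Intended assessments for $(X,Y)=$ GG, GB, BG, BB. L1 and L2 belong to the leading eight [2,6].

Brackets $\langle\cdot\rangle$ denote uniform averages over the indicated indices, or over all indices if none is shown. A bar denotes a population average. Let $g_i=\langle\sigma_{ji}\rangle_j$, so that the goodness of $i$ is $p_i=(1+g_i)/2$. We call $m_j=\langle\sigma_{ji}\rangle_i$ the *leniency* of $j$. With $u_{ji}=\sigma_{ji}-g_i$, define the *polarization* and the *spread of leniency* by
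$$P=\max_{f,f'\in[-1,1]^N}\langle f_j u_{ji}f'_i\rangle,\qquad S=\langle|m_j-\bar m|\rangle. \tag{1}$$
They satisfy $S\le P\le1$.

Taking $f$ and $f'$ to be signs shows what $P$ measures. If $P>0$, there are two complementary groups of observers and a set of targets, each of size at least $PN/8$, such that the groups' rates of approval of these targets differ by at least $P/8$.

The proportion of observers who approve of both $i$ and $i'$ is $p_ip_{i'}+\Gamma_{ii'}/4$, where $\Gamma_{ii'}=\langle u_{ji}u_{ji'}\rangle_j$. We have
$$P^2\le\langle|\Gamma_{ii'}|\rangle\le P. \tag{2}$$
The first inequality is Cauchy–Schwarz in $j$, and the second follows by taking $f_j=\sigma_{ji'}$ in (1). Thus the product assumption of [6] holds for typical pairs exactly when $P$ is small.

By the *goodness equation* we mean Eq. (4) of [6] with $N=\infty$. It concerns a law of the pair $(g,s)$. Draw a donor and a recipient independently from this law, and draw the donor's opinion of the recipient with mean $g_R$. Generate the action and the new self-image as above. Let the new goodness be the mean of $n(A,X,Y)$ over independent signs $X,Y$ with means $g_R,g_D$. The equation requires the new pair to have the original law.

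## An overview of results

Put $\beta=\rho^2(1+\kappa)/4$ and
$$z(d)=\frac1{1-\rho^2/2+\beta d}-1\quad\text{(MS)},\qquad z(d)=1-d\quad\text{(RD)}.$$
On $(0,1]$, the function
$$F(d)=(1-\rho^2)\Big(\frac1d-1\Big)+\frac{\rho^2}{4}\{2\kappa z(d)-d\} \tag{3}$$
decreases strictly from $+\infty$ to a negative value. Let $d^*$ be its zero, and define
$$z^*=z(d^*),\qquad \lambda(z)=az-\nu,\qquad \lambda^*=\lambda(z^*).$$
The number $\lambda^*$ will be the growth rate of a small disagreement in an unpolarized population.

**Theorem 1 (polarization).** *Fix MS or RD, with error rates such that $\lambda^*>0$. There are $c,\eta_0,N_0>0$ with the following property. Take any strategy with a monotone norm whose twelve probabilities are within $\eta_0$ of those of the fixed strategy. For every $N\ge N_0$, every initial matrix and every $t\ge(2/\lambda^*)\log N$,*
$$\frac1t\int_0^t \mathrm E\,P(t')\,dt'\ge c.$$
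*In particular, $\mathrm E_\pi P\ge c$. For MS and its neighbors, the same holds with $S$ in place of $P$.*

*For every $e_1<1/2$, we have $\lambda^*>0$ when $e_2$ is small enough. For $e_1=0$, the sign of $\lambda^*$ is that of $e_c-e_2$, where $e_c\approx0.0380$ for MS and $e_c\approx0.0522$ for RD.*

Near MS, the theorem covers an open set of strategies in which cooperation strictly improves one's reputation in every context and donors strictly favor good recipients.

**Theorem 2 (sharpness for MS).** *Suppose that the strategy is MS, that $\lambda^*<0$, and that the initial opinions are independent fair signs. There is $c>0$ such that, for every fixed $K$, with probability tending to one,*
$$\max_j|m_j(t)|\le N^{-1/4}\quad(0\le t\le N^K),\qquad P(t)\le N^{-c}\quad(\log N\le t\le N^K).$$

**Theorem 3 (failure of the goodness equation).** *Suppose that the strategy is MS and $\lambda(z^*-d^*)>0$. This holds whenever $1/4<e_1<1/2$ and $e_2$ is small enough. Under $\pi$, the expected Wasserstein distance between the empirical distribution of $(g_i,s_i)$ and the set of solutions of the goodness equation stays bounded away from zero as $N\to\infty$.*

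**Theorem 4 (norms that cannot polarize).** *Suppose that one of the following holds.*

*(a) The norm is second-order.*

*(b) The norm depends on $(X,Y)$ only through the indicator of $(X,Y)=\mathrm{BG}$, as L1 and L2 do.*

*(c) The norm is deterministic and monotone, and is neither majority nor reversed majority.*

*Then there are $C,c>0$, depending only on the norm, such that for every action rule and initial matrix,*
$$\mathrm E\,P(t)\le C(e^{-ct}+N^{-c})\qquad(t\ge0).$$

There are six monotone Boolean functions of two variables, and hence 36 deterministic monotone norms. By Theorems 1 and 4, exactly two of them can polarize a large population.

We prove Theorems 1 and 3 below. The Supplementary Information (SI) contains one estimate for RD and the proofs of Theorems 2 and 4.

## Formulation of macroscopic dynamics of observers

Consider a strategy with a monotone norm, within $\eta\le e_2/2$ of MS or RD. Set $\Pi=S$ for MS and $\Pi=P$ for RD, and let
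$$\mathcal E=\Pi+|\bar m|+\eta+N^{-1/2}.$$
Note that $\langle|m_j|\rangle\le\mathcal E$. The positive constants $C,c$ and those in $O(\cdot)$ depend only on $e_1,e_2$.

Let $\mathcal L$ be the generator of the process. For fixed $L>0$, write $\operatorname{Av}f$ for the expected time average of $f$ over $[0,L\log N]$. If $f$ is bounded uniformly in $N$, then $\operatorname{Av}\mathcal Lf=o(1)$. All $o(1)$ terms refer to $N\to\infty$ at fixed $L$, uniformly in the initial state and the strategy.

Meetings occur at total rate $N$. Hence, if $f$ changes by $O(1/N)$ per meeting,
$$\mathcal LV(f)=V'(f)\mathcal Lf+O(\operatorname{Lip}(V')/N).$$
In functions to which $\mathcal L$ is applied, $|x|$ stands for $(x^2+1/N)^{1/2}$. For such $f$ and bounded $\gamma$, it follows that
$$\mathcal Lf=\gamma f+e\quad\Longrightarrow\quad \mathcal L|f|\le\gamma|f|+|e|+O(N^{-1/2}). \tag{4}$$

We calculate drifts at $\eta=0$; the perturbation changes each by $O(\eta)$. Put $H=A$ for MS and $H=-A$ for RD. Given the meeting pair, $H$ has mean $-\kappa s_D$ for MS and $-\kappa\sigma_{DR}$ for RD. Given also $H$, the new opinions are independent with means $\rho M_j$, where
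$$M_j=\tfrac12(H+X_j+Y_j-HX_jY_j). \tag{5}$$
Multiplication gives
$$\begin{aligned}4M_jM_l={}&(1+X_jX_l)(1+Y_jY_l)-(X_j-X_l)(Y_j-Y_l)\\&+H\{(X_j+X_l)(1-Y_jY_l)+(Y_j+Y_l)(1-X_jX_l)\}.\end{aligned} \tag{6}$$

Define the distance between two observers by $d_{jl}=1-\langle\sigma_{ji}\sigma_{li}\rangle_i\in[0,2]$. Put
$$z_j=\langle s_i\sigma_{ji}\rangle_i\quad\text{(MS)},\qquad z_j=\langle g_i\sigma_{ji}\rangle_i=1-\langle d_{jl}\rangle_l\quad\text{(RD)},$$
and write $\delta d_{jl}=d_{jl}-d^*$ and $\delta z_j=z_j-z^*$.

We average (5) and (6) over $D$ and $R$. For RD, the factor $\sigma_{DR}$ always multiplies a function of $D$ times a function of $R$. By (1), it can be replaced by $g_R$ at a cost $O(P)$. We obtain
$$\mathcal Lm_j=\lambda(z_j)m_j-\begin{cases}a\bar s+O(\eta)&\text{(MS)},\\ a\bar m+O(P+\eta)&\text{(RD)}.\end{cases} \tag{7}$$
For $j\ne l$, up to an error $O(|m_j|+|m_l|+\mathcal E)$,
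$$\begin{aligned}\mathcal Ld_{jl}&=(1-\rho^2)(1-d_{jl})+\frac{\rho^2}{4}d_{jl}\{\kappa(z_j+z_l)-d_{jl}\}\\&=-\Big(\frac{1-\rho^2}{d^*}+\frac{\rho^2d_{jl}}4\Big)\delta d_{jl}+\frac{\rho^2\kappa}{4}d_{jl}(\delta z_j+\delta z_l).\end{aligned} \tag{8}$$
The second line uses $F(d^*)=0$.

MS needs two more equations. Put $w_{jl}=1+s_l\sigma_{jl}\in\{0,2\}$, $y_j=\langle w_{jl}\rangle_l=1+z_j$ and $y^*=1+z^*$. Taking $l=D$ in (6), and averaging first over $R$, gives
$$\mathcal Ly_j=1-y_j+\langle w_{jl}(\rho^2/2-\beta d_{jl})\rangle_l=-\frac{\delta z_j}{y^*}-\beta\langle w_{jl}\,\delta d_{jl}\rangle_l, \tag{9}$$
up to $O(|m_j|+\mathcal E)$. Taking $j=D$ in (5) gives
$$\mathcal L\bar s=-\nu\bar s+b(\bar m-\bar s)+O(\eta),\qquad b=\rho(1+\kappa)/2\ge2a. \tag{10}$$

These equations force an unpolarized population toward $(d^*,z^*)$.

**Lemma 1.** $\operatorname{Av}\big(\mathcal E+\langle\delta d_{jl}^2\rangle+\langle\delta z_j^2\rangle\big)\le C(\operatorname{Av}\Pi+\eta)+o(1)$.

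*Proof.* We first control $\bar m$, using $\langle\lambda(z_j)m_j\rangle=\lambda(\bar z)\bar m+O(S)$. For RD we have $\lambda(\bar z)-a\le-\nu$, so (4) and (7) give
$$\mathcal L|\bar m|\le-\nu|\bar m|+C(\Pi+\eta+N^{-1/2}).$$
For MS, put $\Delta=\bar m-\bar s$ and $\xi=1-\bar z\ge0$. Up to $O(\Pi+\eta)$,
$$\mathcal L\bar m=a\Delta-(a\xi+\nu)\bar m,\qquad \mathcal L\Delta=-(b-a+\nu)\Delta-a\xi\bar m. \tag{11}$$
Since $b\ge2a$, the inequality just given for $|\bar m|$ now holds for $|\bar m|+|\Delta|$. In both cases, $\operatorname{Av}\mathcal E\le C(\operatorname{Av}\Pi+\eta)+o(1)$.

Next we use a truncated version of Volterra's Lyapunov function,
$$V_{x^*}(x)=\int_{x^*}^x\frac{x'-x^*}{\max(x',\theta)}\,dx',$$
where $\theta>0$ is a small constant. On $[0,2]$ it has a Lipschitz derivative and is comparable to $(x-x^*)^2$. Put $v_j^2=\langle\delta d_{jl}^2\rangle_l$. From (8),
$$\mathcal L\langle V_{d^*}(d_{jl})\rangle_l\le-\frac{\rho^2}{4}v_j^2+\frac{\rho^2\kappa}{4}\langle\delta d_{jl}(\delta z_j+\delta z_l)\rangle_l+C(|m_j|+\mathcal E). \tag{12}$$
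For terms with $d_{jl}\ge\theta$, this follows on multiplying (8) by $\delta d_{jl}/d_{jl}$. For $d_{jl}<\theta$, the drift displayed in (8) is at least $1-\rho^2-C\theta$, while $V'\le-d^*/(2\theta)$. Their product lies below the required bound when $\theta$ is small. The term $l=j$ costs $O(1/N)$.

**When the strategy is RD:** Let $\mathcal V=\langle V_{d^*}(d_{jl})\rangle$. Since $\delta z_j=-\langle\delta d_{jl}\rangle_l$, the middle term of (12) has a nonpositive average over $j$. Also, $|\delta z_j|\le v_j$.

**When the strategy is MS:** The variance of $w_{jl}$ over $l$ is $y_j(2-y_j)\le2y_j$. For $y_j\ge\theta$, put $x=|\delta z_j|/\sqrt{y_j}$. By Cauchy–Schwarz, the drift in (9) multiplied by $\delta z_j/y_j$ is at most
$$-x^2/y^*+\sqrt2\,\beta xv_j-\beta\,\delta z_j\langle\delta d_{jl}\rangle_l.$$
Because $\beta<1/2<1/y^*$, we obtain
$$\mathcal LV_{y^*}(y_j)\le-c\,\delta z_j^2+(\beta/2-c)v_j^2-\beta\,\delta z_j\langle\delta d_{jl}\rangle_l+C(|m_j|+\mathcal E). \tag{13}$$
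For $y_j<\theta$, the drift in (9) is at least $1-C\theta$, so (13) holds by the same truncation argument. Set
$$\alpha=\frac{2\beta}{\rho^2\kappa},\qquad \mathcal V=\langle V_{y^*}(y_j)\rangle+\alpha\langle V_{d^*}(d_{jl})\rangle.$$
The cross terms of (12) and (13) cancel in $\mathcal L\mathcal V$, and $\alpha\rho^2/4\ge\beta/2$.

For both strategies, $\mathcal V$ is therefore comparable to $\langle\delta d_{jl}^2\rangle+\langle\delta z_j^2\rangle$ and satisfies
$$\mathcal L\mathcal V\le-c\mathcal V+C\mathcal E. \tag{14}$$
Taking time averages completes the proof. ∎

## Time change of a small disagreement

Fix an observer $j$ and put $\varepsilon=N^{-3/4}$. We attach to $j$ a slightly more lenient *shadow*, which watches the population but never acts. Its opinions $\tau_i$ start equal to $\sigma_{ji}$. At each meeting it uses the real action and the same $\omega$ as $j$, and sets $\tau_D=+1$ exactly when
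$$\omega<n(A,\tau_R,\tau_D)+\varepsilon.$$
By monotonicity, $\tau_i\ge\sigma_{ji}$ at all times. Let $\mathcal K=\{i:\tau_i>\sigma_{ji}\}$ and $k=|\mathcal K|$. From now on, $\mathcal L$ includes the shadow.

The next lemma holds for every monotone norm and every action rule, with constants depending only on $L$ and on the distance of $n$ from $0$ and $1$.

**Lemma 2.** *Uniformly in $j$ and in the initial state, $\sup_{t\le L\log N}\mathrm E\,k(t)/N\to0$.*

*Proof.* Consider a second population $\tilde\sigma$ with the same initial state, in which $j$ really uses the norm $n+\varepsilon$ and acts on the resulting opinions. Each meeting contributes $O(\varepsilon^2)$ to the relative entropy between the laws of the two histories. Pinsker's inequality gives
$$|\mathrm E\,\tilde m_j(t)-\mathrm E\,m_j(t)|\le C\varepsilon\sqrt{Nt}=CN^{-1/4}\sqrt t. \tag{15}$$

Run both populations with the same meetings and random numbers. Let $\hat\sigma$ be $\sigma$ with row $j$ replaced by $\tau$. Let $T$ be the first meeting with donor $j$ at which either $R\in\mathcal K$, or $j$'s number $\omega$ falls in the shadow's extra interval of length $\varepsilon$. Before $T$ we have $j\notin\mathcal K$, all actions coincide, and $\tilde\sigma=\hat\sigma$. With $f(t)=\mathrm E\,k(t)/N$, the density of $T$ is at most $f(t)+\varepsilon$.

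Mark $j$ at time $T$. Afterwards, permanently mark every donor who meets a marked recipient. The unmarked columns of $\tilde\sigma$ and $\hat\sigma$ remain equal, because a meeting of two unmarked individuals produces the same action and assessments in both. Each mark creates new marks at rate at most one. So the expected number of marks at time $T+u$ is at most $\min(e^u,N)$.

Row $j$ of $\hat\sigma$ has mean $m_j+2k/N$. Hence (15) yields
$$f(t)\le CN^{-1/4}\sqrt t+\int_0^t\{f(t')+\varepsilon\}\min(e^{t-t'}/N,1)\,dt'.$$
Put $G(t)=\varepsilon+\sup_{t'\le t}f(t')$, with $G=0$ at negative times. Split the integral at $t-\frac12\log N$. For $t\le L\log N$,
$$G(t)\le CN^{-1/4}\sqrt{L\log N}+N^{-1/2}G(t)+L\log N\cdot G(t-\tfrac12\log N).$$
After at most $2L+1$ iterations, we get $G(L\log N)\le N^{-1/4}(\log N)^{O_L(1)}$. ∎

We now bound the growth of $\mathcal K$ from below. After a meeting, the donor lies in $\mathcal K$ with probability
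$$\varepsilon+n(A,\tau_R,\tau_D)-n(A,\sigma_{jR},\sigma_{jD}).$$
One input decides a majority exactly when the other two disagree. Thus an individual $i\in\mathcal K$ passes the disagreement to donors at a rate $b_i$, and keeps it on its own turn as donor with a probability $b_i'$. These are
$$\begin{array}{lll} b_i=\frac\rho2(1+\kappa z_j),& b_i'=\frac\rho2(1+\kappa s_im_j)&\text{(MS)},\\[3pt] b_i=\frac\rho2(1+\kappa B_i),& b_i'=\frac\rho2\{1+\kappa(1-d_{ij})\}&\text{(RD)},\end{array} \tag{16}$$
where $B_i=\langle\sigma_{jl}\sigma_{li}\rangle_l$. We discard meetings with both partners in $\mathcal K$. Together with the perturbation, this lowers each quantity by at most $k/N+C\eta$.

Let $r_i=\langle|\delta d_{il}|\rangle_l$, and define the bounded error term
$$E_j=\mathcal E+|m_j|+|\delta z_j|+r_j+\bar r+k/N.$$

**Lemma 3.** *There are state-dependent weights $\varphi_i\in[c,1]$, each changing by $O(1/N)$ at meetings whose donor is not $i$, such that $W=\sum_{i\in\mathcal K}\varphi_i$ satisfies, for large $N$,*
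$$\mathcal LW\ge c\varepsilon N+(\lambda^*-CE_j)W.$$

*Proof.* For MS, take $\varphi_i=1$. Each individual is a donor at rate one, so (16) gives
$$\mathcal Lk\ge\varepsilon N+\{\lambda(z_j-|m_j|)-2k/N-C\eta\}k, \tag{17}$$
which implies the claim. For RD, the small set $\mathcal K$ might consist of atypical individuals. Weights that compensate for this are constructed in SI. ∎

## Polarization of the equilibrium state

Suppose that $W$ has weights as in Lemma 3, and that $\mathcal LW\ge c\varepsilon N+\gamma W$ for a bounded function $\gamma$. We claim that
$$\operatorname{Av}\gamma\le1/L+o(1). \tag{18}$$

Meetings whose donor lies in $\mathcal K$ before or after the meeting occur at rate $O(k+\varepsilon N)$ and change $W$ by $O(1)$. All other meetings change it by $O(k/N)$. The squared jumps of $W$ therefore accumulate at rate $O(W+\varepsilon N)$. Put $k_0=N^{1/8}$. Since $\log(1+x)\ge x-x^2$ for small $|x|$,
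$$\mathcal L\log(W+k_0)\ge\frac{c\varepsilon N+\gamma W}{W+k_0}-\frac{C(W+\varepsilon N)}{(W+k_0)^2}\ge\gamma-\frac C{k_0}.$$
The last step uses $\varepsilon N=N^{1/4}\gg k_0\gg1$. As $0\le\log(W+k_0)\le\log 2N$, the claim follows.

**Proof of Theorem 1:** Apply (18) with $\gamma=\lambda^*-CE_j$ and average over $j$. Lemmas 1 and 2 and Cauchy–Schwarz give
$$\lambda^*\le\frac1L+C\sqrt{\operatorname{Av}\Pi+\eta}+o(1).$$
Take $L=2/\lambda^*$. For small $\eta_0$ and large $N$, we get $\operatorname{Av}\Pi\ge2c$ for some $c>0$, from every initial state. Consecutive windows of length $L\log N$ cover at least half of any longer interval, so the Markov property gives the stated bound. Starting from $\pi$ gives the stationary statement. The sign of $\lambda^*$ is determined in the subsection below. ∎

**Proof of Theorem 3:** Start from $\pi$, with $\eta=0$. Apply (18) to (17), use Lemma 2, and average over $j$. Since $L$ is arbitrary,
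$$\limsup_{N\to\infty}\mathrm E_\pi\,\lambda\big(\bar z-\langle|m_j|\rangle\big)\le0.$$
We have $\bar z=\langle s_ig_i\rangle$ and
$$\langle|m_j|\rangle\le|\bar m|+\langle|u_{ji}|\rangle=|\bar g|+1-\langle g_i^2\rangle.$$
For a law $\mu$ of $(g,s)$, put
$$\Phi(\mu)=\mathrm E_\mu[sg]-|\mathrm E_\mu g|-1+\mathrm E_\mu g^2.$$
The empirical distribution $\mu_N$ thus satisfies $\limsup\mathrm E_\pi\lambda(\Phi(\mu_N))\le0$.

Now let $\mu$ solve the goodness equation, and put $z=\mathrm E_\mu[sg]$ and $d=1-\mathrm E_\mu g^2$. By (5), its first moments make both right sides of (11) vanish, with $\xi=1-z$. The first equation gives $\bar m$ and $\Delta$ the same sign, and the second then forces both to be zero.

Next apply (6) to conditionally independent opinions. For the second moment of $g$, give $X_j,X_l$ mean $g_R$ and $Y_j,Y_l$ mean $g_D$. For the moment of $sg$, replace $Y_l$ by $s_D$. Since $\mathrm E_\mu g=0$, we obtain (8) and (9) with zero drift and no errors. These say that $z=z(d)$ and $F(d)=0$.

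Every solution therefore has $\lambda(\Phi(\mu))=\lambda(z^*-d^*)>0$. The conclusion follows because $\Phi$ is Lipschitz in the Wasserstein distance. ∎

### Critical error rate for each strategy

As $e_2\to0$, the zero $d^*$ converges to the unique $d_0\in(0,1)$ that solves $2\kappa z(d_0)=d_0$ at $\rho=1$. Hence
$$\lambda^*\to d_0/4>0,\qquad \lambda(z^*-d^*)\to(1-2\kappa)d_0/4.$$
The second limit is positive when $e_1>1/4$. This verifies the claims about small $e_2$ in Theorems 1 and 3.

Now let $e_1=0$ and $x=\nu/a$, so that $\rho=2/(2+x)$ and $e_2=x/(4+2x)$. Define $q$ by $z(1-q)=x$. If $q\ge1$, then $\lambda^*<0$. Otherwise, since $z$ and $F$ decrease, $\lambda^*$ has the sign of $-F(1-q)$.

**When the strategy is MS:** Here $q=x(2+x)^2/\{2(1+x)\}$ increases with $x$. For $q<1$, the sign of $\lambda^*$ is that of
$$(1-q)^2-2x-x(2+x)q.$$
This decreases with $x$ and vanishes at $x\approx0.1646$, giving $e_c\approx0.0380$.

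**When the strategy is RD:** Here $q=x$, and the sign is that of $1-4x-x^2-x^3$. The zero is $x\approx0.2332$, giving $e_c\approx0.0522$.

## Discussion and conclusion

A shared norm and shared observations do not guarantee that a large society has a single statistical view of its members. Equation (7) shows the mechanism. When $\lambda^*>0$, an opinion reproduces itself more than once on average, so leniency and harshness are each self-reinforcing. If the whole population becomes lenient, its behavior changes and pulls opinions back. A single observer who becomes lenient hardly affects behavior and meets no such correction. The average is held in place while the observers move apart.

This differs from the group formation of [8–10], where divided states are absorbing states of the error-free dynamics. Here the division appears from any initial state, including full agreement, although a fixed proportion of all assessments are errors.

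The results also delimit the method of [4,6]. Theorem 4 and (2) justify its product assumption at equilibrium for four of the leading eight: L1, L2, Simple Standing and Stern Judging. Theorems 1 and 3 show that it cannot be assumed for third-order norms in general. They do not contradict the calculations of [6], since neither of our polarizing norms belongs to the leading eight. Whether L4, L5, L7 or L8 can polarize remains open.

Three further limits should be noted. First, Theorem 1 bounds expectations and time averages. It does not show that the population is polarized at almost all times, nor does it determine the number of camps. Second, sharpness is proved only for MS with random initial opinions. Third, we make no claim of evolutionary stability. RD penalizes cooperation, and strategies near MS discriminate only weakly between recipients. Whether selection can favor a polarizing norm is a natural next question.

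## Supplementary Information

### Proof of Lemma 3 when the strategy is RD

An individual can be atypical through its row or through its column. We estimate both and then build the weights.

**Rows:** Use (4), (7) and (8), together with $|\delta z_i|\le r_i$, $d_{il}\le2$ and $\lambda(z_i)\le\rho/2-\nu\le\rho^2/2$. For $i\ne j$,
$$\begin{aligned}\mathcal L|m_i|&\le(\rho^2/2)|m_i|+CE_j,\\ \mathcal Lr_i&\le(\rho^2/2)r_i+C|m_i|+CE_j,\\ \mathcal L|\delta d_{ij}|&\le r_i+C|m_i|+CE_j.\end{aligned}$$
Fix $\gamma_0\in(\rho^2/2,\rho/2)$. Choose $K_1$ large and then $K_2$ large. The quantity $\chi_i=|\delta d_{ij}|+K_1r_i+K_2|m_i|$ then satisfies
$$\mathcal L\chi_i\le\gamma_0\chi_i+CE_j\quad(i\ne j),\qquad \langle\chi_i\rangle\le CE_j. \tag{S1}$$
It is bounded and changes by $O(1/N)$ at every meeting. Hence (S1) also holds for $\mathcal L^{(i)}$, the part of $\mathcal L$ due to donors other than $i$.

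**Columns:** A meeting with donor $D\ne i$ changes $B_i$ only through $\sigma_{jD}$, and thus by $O(1/N)$. By (5),
$$\begin{aligned}\mathcal L^{(i)}B_i&=\Big\langle\sigma_{Di}\Big[\frac\rho2\{-\kappa m_D+m_j+\sigma_{jD}+\kappa\sigma_{jD}(1-d_{jD})\}-\sigma_{jD}\Big]\Big\rangle_D+O(\eta+1/N)\\&=-\{1-\rho(1+\kappa z^*)/2\}B_i+O(E_j).\end{aligned}$$
Therefore
$$\mathcal L^{(i)}|B_i|\le-\nu|B_i|+CE_j. \tag{S2}$$

Now let $i$ meet a uniformly chosen partner $x$, in either role. Put $T_{ix}=\langle\sigma_{jl}\sigma_{li}\sigma_{lx}\rangle_l$. Given $x$ and $H$, the donor's new value $B_D^{\rm new}$ has variance $O(1/N)$ and mean
$$\frac\rho2(Hm_j+B_i+B_x-HT_{ix})+O(\eta+1/N).$$
Applying (1) with $f_l=\sigma_{jl}$ and with $f_l=\sigma_{jl}\sigma_{li}$ gives
$$\langle|B_x|\rangle_x\le|m_j|+P,\qquad \langle|T_{ix}-g_xB_i|\rangle_x\le P.$$
These hold for every $i$, however atypical. Since $|1-Hg_x|\le2$, there is a random variable $U\ge0$ with
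$$|B_D^{\rm new}|\le|B_i|+U,\qquad \mathrm E\,U\le CE_j. \tag{S3}$$
Here the expectation is over the partner and the outcome of the meeting.

**Weights:** Define
$$\varphi_i=\exp(-K_3\chi_i-K_4|B_i|),\qquad K_3=\frac1{\rho/2-\gamma_0},\qquad K_4=\frac{1+K_3\sup\chi}{\nu},$$
where $\sup\chi$ is a uniform bound on the $\chi_i$. These weights have the regularity required in the lemma.

For $i\in\mathcal K\setminus\{j\}$, the inequality $e^x\ge1+x$, together with (16) and (S1)–(S3), bounds three contributions to $\mathcal LW$ from below.

- Changes of $\varphi_i$ while others are donors contribute at least $\varphi_i(-K_3\gamma_0\chi_i+K_4\nu|B_i|-CE_j)$.
- Meetings with $i$ as donor contribute at least $\varphi_i(b_i'-1-CE_j)$.
- Donors who join $\mathcal K$ by meeting $i$ contribute at least $\varphi_i\{b_i(1+K_3\chi_i)-CE_j\}$. Indeed, such a donor has new weight at least $\varphi_i(1+K_3\chi_i-K_3\chi_D^{\rm new}-K_4U)$, and $\chi_D^{\rm new}$ has mean $O(E_j)$ over a uniform donor.

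By (16), we have $b_i+b_i'-1\ge\lambda^*-|B_i|-\chi_i$ and $b_i\ge\rho/2-|B_i|$. The three contributions thus sum to at least $\varphi_i$ times
$$\lambda^*+\chi_i\{K_3(\rho/2-\gamma_0)-1\}+|B_i|(K_4\nu-1-K_3\chi_i)-CE_j\ \ge\ \lambda^*-CE_j.$$
The shadow's extra interval of length $\varepsilon$ contributes a further $c\varepsilon N$. Since $\varepsilon N\to\infty$, this absorbs the $O(1)$ term from $i=j$. ∎

### Proof of Theorem 2

With $\mathcal V$ and $\alpha$ as in Lemma 1, put
$$\mathcal V_j=V_{y^*}(y_j)+2\alpha\langle V_{d^*}(d_{jl})\rangle_l.$$
The cross terms containing $\delta z_j$ in (12) and (13) cancel in $\mathcal L\mathcal V_j$. The term containing $\delta z_l$ is $O(\sqrt{\mathcal V})$. Hence
$$\mathcal L\mathcal V_j\le-c\mathcal V_j+C(\sqrt{\mathcal V}+|m_j|+\mathcal E). \tag{S4}$$

The functions $m_j,\bar s,\mathcal V,\mathcal V_j$ have jumps $O(1/N)$ at total rate $N$. By Bernstein's inequality for martingales, the martingale part of any one of them oscillates by more than $N^{-2/5}$ on a given unit interval with probability $O(e^{-cN^{1/5}})$. With probability tending to one, no such oscillation occurs up to time $N^K$, and all $|m_j(0)|$ and $|\bar s(0)|$ are at most $N^{-2/5}$. We work on this event. Integration by parts on unit intervals shows that these martingales contribute $O(N^{-2/5})$ when integrated against the exponentially decaying kernels below.

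Stop the process when $\max_j|m_j|$ first exceeds $N^{-1/4}$, or at time $N^K$ if that comes first. Until then $\mathcal E=O(N^{-1/4})$, so (14) and (S4) give
$$\mathcal V(t)+\max_j\mathcal V_j(t)\le C(e^{-ct}+N^{-1/8}). \tag{S5}$$
For large $N$, the quantity $\max_j|\lambda(z_j)-\lambda^*|$ is therefore as small as we wish after a fixed time $t_0$.

For MS, (7) and (10) are exact linear equations for the drift of $(m_1,\dots,m_N,\bar s)$. Gronwall's inequality keeps this vector of order $N^{-2/5}$ in the maximum norm until $t_0$.

Consider the same linear system with every $z_j$ replaced by $z^*$. The differences $m_j-\bar m$ decay at rate $|\lambda^*|$, and $|\bar m|+|\Delta|$ decays at rate at least $\nu$ by (11). Its semigroup thus has norm at most $Ce^{-ct}$ in the maximum norm, uniformly in $N$. After $t_0$ the true coefficients are a small perturbation of these. Variation of constants keeps the vector of order $N^{-2/5}$, so the level $N^{-1/4}$ is not reached before time $N^K$.

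Finally, the matrix $\langle u_{ji}u_{li}\rangle_i$ is obtained from $-\delta d_{jl}$ by centering its rows and columns, which is an orthogonal projection. By (2),
$$P^4\le\langle\Gamma_{ii'}^2\rangle=\big\langle\langle u_{ji}u_{li}\rangle_i^2\big\rangle_{j,l}\le\langle\delta d_{jl}^2\rangle\le C\mathcal V.$$
The bound on $P$ follows from (S5). ∎

### Proof of Theorem 4

It suffices to treat $t\le\frac14\log N$. For later $t$, we restart the argument at time $t-\frac14\log N$.

Let $\sigma^\circ$ be a reference matrix with all entries initially $+1$. Update it by the same norm, using the meetings, actions and numbers $\omega$ of the real population. We show that $\sigma^\circ$ is unpolarized and that $\sigma$ approaches it.

**The reference matrix:** Trace two distinct columns $i,i'$ backward from time $t$. Whenever a traced individual was a donor, also trace its recipient. Until an individual is drawn twice, this produces two independent binary branching trees with splitting rate one. Their total number $J$ of meetings satisfies $\mathrm EJ\le2e^t$ and $\mathrm E(J+2)^2=O(e^{2t})$. The two ancestries are thus disjoint trees except with probability $O(e^{2t}/N)$.

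Condition on disjoint trees. The real actions may depend on the observers' random numbers, so we consider all $2^J$ assignments of actions at once. For each fixed assignment, a bounded function of an observer's own random numbers gives independent, identically distributed variables across observers. Hoeffding's inequality and a union bound give, for such variables $f_j$,
$$\mathrm E\max_{\text{assignments}}\big|\langle f_j\rangle-\mathrm Ef_1\big|\le C\sqrt{(J+1)/N}. \tag{S6}$$

For a fixed assignment, $\sigma^\circ_{ji}$ and $\sigma^\circ_{ji'}$ are independent. Applying (S6) to these two variables and their product yields
$$\mathrm E\langle|\Gamma_{ii'}(\sigma^\circ)|\rangle\le C(e^{2t}/N+e^{t/2}N^{-1/2})\le CN^{-3/8}.$$
Let $\delta$ be the proportion of entries in which $\sigma$ and $\sigma^\circ$ differ. Then $\langle|\Gamma(\sigma)|\rangle\le\langle|\Gamma(\sigma^\circ)|\rangle+C\delta$. By (2), it remains to prove
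$$\mathrm E\,\delta(t)\le C(e^{-ct}+N^{-c}). \tag{S7}$$

**When the norm satisfies (a) or (b):** Let $\delta_j$ be the proportion of differences in row $j$, and put $\rho'=\max n-\min n<1$. Under (a), the relevant input differs between the two matrices for a proportion $\delta_j$ of the pairs $(D,R)$.

Under (b), write $\delta_j=\delta_++\delta_-$ according to the direction of the difference. Since $D$ and $R$ are independent and uniform, the indicator of $(X,Y)=\mathrm{BG}$ differs for a proportion
$$\delta_j(1-\delta_j)+2\delta_+\delta_-\le\delta_j$$
of the pairs. In both cases, whatever the actions, $\mathcal L\delta_j\le-(1-\rho')\delta_j$. This proves (S7).

**When the norm satisfies (c):** For each action, the intended assessment is a constant, $X$, $Y$, their conjunction or their disjunction. Only the two majority norms use both conjunction and disjunction. After exchanging G and B if necessary, we may assume that conjunction does not occur.

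Fix the ancestral tree of a column, an assignment of actions and an observer. A meeting forces G if $\omega<e_2$, and forces B if $\omega\ge1-e_2$. Explore the tree from its root. At each unforced meeting, continue only to the inputs that the assessment uses.

If the exploration finds a forced G, the final opinion is G regardless of the initial opinions. If it reaches no leaf at time zero, the initial opinions are again irrelevant. Let $\ell$ be the smallest number of meetings on a path from the root to a leaf. Dependence on the initial opinions requires at least $\ell$ explored meetings, none of which forces G. Its probability is at most $(1-e_2)^\ell$.

Apply (S6) to the indicator of this dependence. This gives
$$\mathrm E\,\delta(t)\le\mathrm E(1-e_2)^\ell+CN^{-3/8}.$$
In the branching tree, $\mathrm E\sum_{\text{leaves}}4^{-\text{depth}}=e^{-t/2}$, because each split halves a leaf's contribution. Hence $\Pr(\ell\le t/4)\le4^{t/4}e^{-t/2}$, which decays exponentially. It follows that $\mathrm E(1-e_2)^\ell\le Ce^{-ct}$, which proves (S7). ∎
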